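# Tight Pass-Space Tradeoffs for Deep Transformer Approximation over Super Long Token Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublinear-space algorithms for attention approximate a single layer. Applied to an unmasked transformer with $L$ layers, they read the input $L$ times. We determine the space needed to evaluate the whole network in $p$ passes, for every constant $p$ and up to $n^{o(1)}$ factors, when the attention scores are $o(\log n)$. Let $\epsilon$ be the error and $\kappa$ the product of the Lipschitz constants of the layers. For head dimension $O(\log n)$ and analytic activations, the answer is $\min\{n,(\kappa/\epsilon)^{2/p},\kappa^{2/(p-1)}\}$. Thus, when $\kappa=n^{o(1)}$, two passes and $n^{o(1)}$ bits give error $1/\mathrm{poly}(n)$ at any depth $n^{o(1)}$, while one pass needs nearly linear space. With ReLU activations the answer becomes $\min\{n,(\kappa/\epsilon)^{2/p}\}$. With large head dimension it is $\min\{n,\kappa/\epsilon\}$ for every $p\ge2$. We also give a black-box reduction that lifts any single-head streaming algorithm to a deep network.

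## 1 Introduction

Large Language Models (LLMs) and other transformers are applied to books, code bases and videos. At these lengths, the hidden states of all $n$ tokens may not fit in memory.

Addanki, Li, Song and Yang [ALSY23] asked whether attention can be computed in $o(n)$ space by streaming over the tokens. They combined the polynomial method [AS23] with sketching to recover a sparse approximation of the output of one unmasked attention layer. Their algorithm takes one pass for cross attention and two passes for self attention. Later work nearly settled the space needed to answer queries to a single head [HO25, KSH+25, CFI+26].

A model, however, has many layers. Without a mask, each key in layer $\ell+1$ depends on all tokens in layer $\ell$, so it is unknown when its token goes by. One can spend a pass on every layer. One can also run the network on a random sample of tokens, at a cost of $\epsilon^{-2}$, which is useless at high accuracy. This leads to our question:

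> *How much space does it take to evaluate an entire transformer in a few passes?*

**Definition 1.1 (Streaming Transformer Approximation).** A known transformer maps tokens $x_1,\dots,x_n$ to outputs $Y_1,\dots,Y_n$. An algorithm reads the tokens in $p$ passes and ends with a summary. With probability $0.99$, for all $i$ simultaneously, the summary and $x_i$ must yield $T_i$ with $\|T_i-Y_i\|_\infty\le\epsilon$. Its space is the largest number of bits carried from one token to the next, including the final summary.

### 1.1 Our Result

The *sensitivity* $\kappa$ of a network is the product of the Lipschitz constants of its layers, each taken to be at least $1$.

**Theorem 1.2 (Main Result, informal version of Theorem 4.1).** Consider transformers of width and depth $n^{o(1)}$ with scores $o(\log n)$, and let $\kappa,1/\epsilon\le\mathrm{poly}(n)$. For every constant $p$, the worst-case space complexity is as follows, up to $n^{o(1)}$ factors.

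| Head dimension | Activations | $p=1$ | $p\ge2$ |
|---|---|---|---|
| $O(\log n)$ | analytic | $\min\{n,(\kappa/\epsilon)^2\}$ | $\min\{n,(\kappa/\epsilon)^{2/p},\kappa^{2/(p-1)}\}$ |
| $O(\log n)$ | Lipschitz | $\min\{n,(\kappa/\epsilon)^2\}$ | $\min\{n,(\kappa/\epsilon)^{2/p}\}$ |
| $n^{o(1)}$ | either | $\min\{n,(\kappa/\epsilon)^2\}$ | $\min\{n,\kappa/\epsilon\}$ |

The case $\kappa=n^{o(1)}$ includes every constant depth. It also includes depth $o(\log n/\log\log n)$ with polylogarithmic Lipschitz constants, and residual networks whose $O(1)$-Lipschitz branches are scaled by $1/L$. For such networks with head dimension $O(\log n)$, we obtain three consequences.

- **Two passes suffice.** A whole analytic network can be evaluated to error $n^{-\omega(1)}$ in two passes and $n^{o(1)}$ space. The sparse recovery guarantee of [ALSY23] extends from one layer to the whole network at no cost in passes (Corollary 4.5).
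- **Two passes are necessary.** At error $1/\mathrm{poly}(n)$, one pass needs $n^{1-o(1)}$ bits, even for one softmax head followed by mean pooling (Theorem 5.5).
- **The activation matters.** For ReLU networks, $p$ passes still need $n^{1-o(1)}$ bits at error $n^{-p/2}/10$. For GELU networks, two passes and $n^{o(1)}$ bits suffice.

The two-pass algorithm uses the fact that tokens interact only through $n^{o(1)}$ moments. A small sample locates all these moments roughly. The second pass computes the Taylor expansion, around that guess, of each layer's moments as a function of the earlier ones. The layers can then be solved in order without the data. The lower bounds store pointer tables in the Hadamard basis, so that a lookup in a table of size $m$ weakens the signal only by about $\sqrt m$.

Section 2 reviews related work, and Section 3 gives the model and tools. Section 4 states the main theorem and analyzes the algorithms. Section 5 proves the lower bounds.

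## 2 Related Work

**Attention Theory.** Alman and Song [AS23] approximate attention with rank $n^{o(1)}$ when the head dimension is $O(\log n)$ and the scores are $o(\log n)$. Sanford, Hsu and Telgarsky [SHT24] relate depth to rounds of parallel computation, without our bounds on scores and sensitivity. Saha, Xu, Ye and Yu [SXYY26] prove time lower bounds for many layers. Levin and Chandrasekaran [LC26] evaluate a fixed transformer from $O(\epsilon^{-2})$ sampled tokens. Our one-pass upper bound is this known sampling method. Under a causal mask, low-rank layers are recurrent and can all be run in one pass [KVPF20]. As in [ALSY23], we study unmasked attention.

**Streaming Algorithm.** For one head, Haris and Onak [HO25] prove linear lower bounds when scores may be large. BalanceKV [KSH+25] achieves space proportional to $1/\epsilon$ for bounded scores, and [LAK26] gives nearly optimal coresets. Chen et al. [CFI+26] obtain nearly tight bounds in polylogarithmic dimension. These results concern one layer and one pass. Our lower bounds use pointer chasing [NW93, GM09]. They also use the spectrum of kernels on the Boolean cube, in the spirit of [LWW21].

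**Refining a Sampled Estimate.** Correcting a sample by a stored earlier estimate is the control variate idea of [JZ13]. It has been applied to graph networks [CZS18] and to attention [ZYWK23]. Taylor expansion around a pilot estimate is familiar in statistics [BDH17, JLY19]. We adapt these ideas to a setting in which hidden states cannot be stored, and prove that the resulting exponents are optimal.

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the entrywise maximum norm. The product $\langle\cdot,\cdot\rangle$ is bilinear, also over $\mathbb C$. A quantity is *negligible* if it is $n^{-\omega(1)}$ uniformly over inputs. We assume that $n$ is large and that token entries have $O(\log n)$ bits.

### 3.1 Transformers

**Definition 3.1 (Transformer).** A *head* consists of maps $\mathsf q,\mathsf k:[-1,1]^w\to\{u\in\mathbb R^d:\|u\|_2^2\le R\}$ and $\mathsf v:[-1,1]^w\to[-1,1]$. For $H\in[-1,1]^{n\times w}$ with rows $H_j$, it computes
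$$\mathsf{Attn}(h;H)=\frac{\sum_j e^{\langle \mathsf q(h),\mathsf k(H_j)\rangle}\,\mathsf v(H_j)}{\sum_j e^{\langle \mathsf q(h),\mathsf k(H_j)\rangle}}.$$
Layer $\ell$ has $w$ heads, whose outputs form the vector $\mathsf{Attn}_\ell$, and a map $F_\ell:[-1,1]^{2w}\to[-1,1]^w$. It acts by
$$\mathcal L_\ell(H)_i=F_\ell\big(H_i,\mathsf{Attn}_\ell(H_i;H)\big).$$
Let $H^0$ have rows $x_i$, let $H^\ell=\mathcal L_\ell(H^{\ell-1})$, and let $Y=H^L$. Put $\lambda_\ell=\max\{1,\mathrm{Lip}(\mathcal L_\ell)\}$ and $\kappa=\prod_\ell\lambda_\ell$.

**Definition 3.2.** A family of transformers indexed by $n$ is *regular* if $R\ge1$ and there is $\Gamma=n^{o(1)}$ such that

- $w,d,L,e^R,\log n\le\Gamma$;
- all maps $\mathsf q,\mathsf k,\mathsf v,F_\ell$ are $\Gamma$-Lipschitz.

It is *analytic* if these maps also extend holomorphically to the complex $1/\Gamma$-neighborhoods of their domains, with norm at most $\Gamma$.

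A vector-valued head is a group of scalar heads sharing $\mathsf q$ and $\mathsf k$. Positional encodings are part of the tokens, and $F_\ell$ contains the residual connection, normalization and feed-forward block. States of size $n^{o(1)}$ can be rescaled into the cube. Blocks built from GELU, SiLU, gating and stabilized layer normalization are analytic when their weights and inverse stabilizers are $n^{o(1)}$. An entry bound $B$ in [AS23, ALSY23] gives $R=B^2$. Regularity implies $\lambda_\ell\le\mathrm{poly}(\Gamma)$.

### 3.2 Polynomial Method

**Lemma 3.3 (Cauchy estimates).** Let $f$ be holomorphic with $\|f\|\le M$ on a ball of radius $\rho$. Then $f$ is $(2M/\rho)$-Lipschitz on the concentric ball of radius $\rho/2$. For $\beta\le1/2$, its Taylor polynomial of total degree $J$ has error at most $2M\beta^{J+1}$ within distance $\beta\rho$ of the center.

These follow from the one-variable estimates on complex lines, so they do not depend on the dimension.

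**Lemma 3.4 (A variant of [AS23]).** Let $d=O(\log n)$ and $1\le R=o(\log n)$. There is a real polynomial map $\phi:\mathbb C^d\to\mathbb C^t$ with $t=n^{o(1)}$ such that, whenever $\|q\|_2^2,\|k\|_2^2\le2R$,

- $\|\phi(q)\|_2\le e^R$;
- $\langle\phi(q),\phi(k)\rangle-e^{\langle q,k\rangle}$ is negligible.

*Proof.* Let $u=(\ln n)/R\to\infty$ and $g=\lceil\ln n/\sqrt{\ln u}\rceil=o(\log n)$. Take $\phi(q)=(q^\alpha/\sqrt{\alpha!})_{|\alpha|\le g}$. Then $t=\binom{d+g}{g}=n^{o(1)}$ and $\|\phi(q)\|_2^2\le e^{\|q\|_2^2}$. The inner product is the exponential series cut at degree $g$. Its error is at most $(2eR/g)^g\le n^{-(1-o(1))\sqrt{\ln u}}$. ∎

### 3.3 Single-Head Summaries

A *$\delta$-summary* reads $n$ keys and values, bounded as in Definition 3.1, in one pass. For each fixed query, with probability $2/3$, its final state gives the attention output to within $\delta$. Let $S_1(\delta)$ be its space.

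**Lemma 3.5.** Let $R=o(\log n)$ and $1/\mathrm{poly}(n)\le\delta\le1$.

- **Part 1.** If $d=O(\log n)$, we can take $S_1(\delta)=n^{o(1)}$.
- **Part 2.** If $d=n^{o(1)}$, we can take $S_1(\delta)=n^{o(1)}/\delta$.

*Proof.* For Part 1, store $\sum_j\phi(k_j)$ and $\sum_jv_j\phi(k_j)$ to $\log^2n$ fractional bits. For Part 2, the main theorem of [KSH+25] gives error $\delta'\|\pi\|_2\|v\|_2$ with high probability in space $\widetilde O(d^{3/2}e^{2R}/\delta')$, where $\pi$ is the softmax vector. Here $\|\pi\|_2^2\le\max_j\pi_j\le e^{2R}/n$ and $\|v\|_2^2\le n$. Take $\delta'=e^{-R}\delta$. ∎

### 3.4 Sparse Recovery

**Lemma 3.6 (CountSketch [CCF02, PW11]).** For $\epsilon_1\in(0,1)$ there is a random $\{0,\pm1\}$ matrix $\Phi$ with $O(\epsilon_1^{-1}k\log n)$ rows, described by $O(\log^2n)$ bits, with the following property. For each $y\in\mathbb R^n$, with probability $1-1/n$, one recovers from $\Phi y$ an $O(k)$-sparse $T$ with
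$$\|T-y\|_2\le(1+\epsilon_1)\min_{k\text{-sparse }y'}\|y'-y\|_2.$$

## 4 Analysis

**Theorem 4.1 (Main Result, formal version of Theorem 1.2).** Fix an integer $p\ge1$ and reals $a,b\ge0$. Let $\epsilon=n^{-b}/10$, and consider families with $\kappa\le n^{a+o(1)}$. Define $\sigma$ for each class as follows.

- **Part 1.** Analytic families with $d=O(\log n)$: $\sigma=\min\{1,\frac{2(a+b)}p,\frac{2a}{p-1}\}$, omitting the last term if $p=1$.
- **Part 2.** Regular families with $d=O(\log n)$: $\sigma=\min\{1,\frac{2(a+b)}p\}$.
- **Part 3.** All regular families, or all analytic families: $\sigma=\min\{1,\frac{2(a+b)}{\min\{p,2\}}\}$.

Every family in the class has a $p$-pass algorithm using $n^{\sigma+o(1)}$ bits. Some family in the class requires $n^{\sigma-o(1)}$ bits.

*Proof.* Storing the input takes $n^{1+o(1)}$ bits. The exponent $2a/(p-1)$ comes from Theorem 4.3. The other upper bounds follow from Theorem 4.2 and Lemma 3.5. Theorem 5.3 gives the lower bounds in Parts 1 and 2, and hence in Part 3 for $p=1$. Theorem 5.4 gives Part 3 for $p\ge2$. ∎

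### 4.1 From One Head to a Deep Network

**Theorem 4.2.** For constant $p$, every regular family has a $p$-pass algorithm with space
$$\mathrm{poly}(\Gamma)\cdot\big((\kappa/\epsilon)^{2/p}+S_1(\delta)\big),\qquad \delta=\frac{\epsilon}{8\kappa L\Gamma^3}.$$
The second term is absent when $p=1$.

After pass $j$, the stored data define maps $z^{j,\ell}$ that send a token to an estimate of its state after layer $\ell$. We set $z^{j,0}(x)=x$.

**Algorithm 1 (Sample and correct).**

1. In pass 1, store independent samples $I_{j,\ell}$ for $j\in[p]$ and $\ell\in[L]$. Each has $m$ uniform tokens, drawn with replacement.
2. In pass $j\ge2$, for each head of each layer $\ell$, feed the key and value of $z^{j-1,\ell-1}(x_i)$ to $\lceil\log^2n\rceil$ fresh $\delta$-summaries.
3. Define $z^{j,\ell}(x)$ as follows. For a head of layer $\ell$, let $q=\mathsf q(z^{j,\ell-1}(x))$. For a token $y$, let $e'_y$ and $v'_y$ be the exponentiated score against $q$ and the value of $z^{j,\ell-1}(y)$.
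   - If $j=1$, put $\widehat A=\sum e'_yv'_y/\sum e'_y$, summing over $I_{1,\ell}$.
   - If $j\ge2$, define $e_y,v_y$ likewise from $z^{j-1,\ell-1}(y)$, with the same $q$. Let $\widetilde A$ be the median answer on $q$ of this head's summaries from pass $j$. Summing over $I_{j,\ell}$, put
$$\widehat A=\widetilde A+\frac{\sum\big[e'_y(v'_y-\widetilde A)-e_y(v_y-\widetilde A)\big]}{\sum e'_y}.$$

   Clip these $w$ estimates to $[-1,1]$ and apply $F_\ell(z^{j,\ell-1}(x),\cdot)$.
4. On token $x_i$, output $z^{p,L}(x_i)$.

*Proof of Theorem 4.2.* Let $Z^{j,\ell}$ have rows $z^{j,\ell}(x_i)$. The matrices $Z^{j,\ell-1}$ and $Z^{j-1,\ell-1}$ depend only on the samples and summaries of layers below $\ell$. Condition on those. The sample $I_{j,\ell}$ and the coins of layer $\ell$ remain fresh.

**Proof of the One-Step Bound.** Let $j\ge2$ and $\Delta=\|Z^{j,\ell-1}-Z^{j-1,\ell-1}\|$. Fix a head and a token. Let $A'$ and $A$ be the exact attention outputs over all $n$ tokens for $(e',v')$ and $(e,v)$. The variable
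$$\xi_y=e'_y(v'_y-A')-e_y(v_y-A)$$
has mean zero over a uniform token $y$. Each of $|e'_y-e_y|$, $|v'_y-v_y|$ and $|A'-A|$ is at most $\mathrm{poly}(\Gamma)\Delta$, so the same holds for $|\xi_y|$. Rearranging gives
$$\widehat A-A'=\frac{\sum\xi_y+(\widetilde A-A)\sum e_y}{\sum e'_y}.$$
The denominator is at least $me^{-R}$. Hoeffding's inequality bounds $|\sum\xi_y|$ by $\sqrt m\log n\cdot\max_y|\xi_y|$, and the summaries give $|\widetilde A-A|\le\delta$. So for some $\eta=\mathrm{poly}(\Gamma)/\sqrt m$,
$$\|Z^{j,\ell}-\mathcal L_\ell(Z^{j,\ell-1})\|\le\eta\Delta+\Gamma^3\delta.\tag{1}$$
For $j=1$, the same argument with $\xi_y=e'_y(v'_y-A')$ bounds the left side by $\eta$.

**Proof of Error Guarantees.** Let $\kappa_\ell=\lambda_1\cdots\lambda_\ell$ and $E_j=\max_\ell\|Z^{j,\ell}-H^\ell\|/\kappa_\ell$. The error after layer $\ell$ is at most $\lambda_\ell$ times the error before it, plus the right side of (1). Also $\Delta\le\kappa_{\ell-1}(E_j+E_{j-1})$. Dividing by $\kappa_\ell$ and summing over layers gives
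$$E_1\le L\eta,\qquad E_j\le L\eta(E_j+E_{j-1})+L\Gamma^3\delta.$$
Choose $m=\mathrm{poly}(\Gamma)(\kappa/\epsilon)^{2/p}$ so that $2L\eta\le\frac12(\epsilon/\kappa)^{1/p}$. Then $E_j\le2L\eta E_{j-1}+2L\Gamma^3\delta$. Hence $E_p\le(2L\eta)^p+4L\Gamma^3\delta\le\epsilon/\kappa$, and the output error is at most $\epsilon$.

**Proof of Space Requirement.** We store $pLm$ tokens and $O(pLw\log^2n)$ summaries.

**Proof of Failure Probability.** We used $O(npLw)$ events, each failing with negligible probability. ∎

### 4.2 Analytic Networks

**Theorem 4.3.** Let the family be analytic, with $d=O(\log n)$ and $\kappa\le\mathrm{poly}(n)$. For constant $p\ge2$, there is a $p$-pass algorithm with space $\kappa^{2/(p-1)}n^{o(1)}$. Its error and failure probability are negligible.

We first express a layer through moments. Let $\varphi_\ell(h)\in\mathbb R^{2wt}$ list $\phi(\mathsf k(h))$ and $\mathsf v(h)\phi(\mathsf k(h))$ for all heads of layer $\ell$. Put
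$$\mu_\ell(Z)=\frac1n\sum_i\varphi_\ell(Z_i),\qquad\theta^*_\ell=\mu_\ell(H^{\ell-1}),\qquad\lambda'_\ell=(1+1/L)\lambda_\ell.$$
A vector $\theta\in\mathbb C^{2wt}$ has two corresponding parts $\theta',\theta''$ for each head. Let $G_\ell(h,\theta)$ be $F_\ell(h,\cdot)$ applied to the $w$ ratios $\langle\phi(\mathsf q(h)),\theta''\rangle/\langle\phi(\mathsf q(h)),\theta'\rangle$.

**Lemma 4.4.** There are $\Lambda=n^{o(1)}$, with $\Lambda\ge2L$, and a negligible $\nu$ such that the following holds for every complex $Z$ with $\Delta:=\|Z-H^{\ell-1}\|\le1/\Lambda$.

- **Part 1.** The map $\varphi_\ell$ is holomorphic near each $Z_i$, with $\|\varphi_\ell(Z_i)\|\le\Lambda$ and $\|\mu_\ell(Z)-\theta_\ell^*\|\le\Lambda\Delta$.
- **Part 2.** Let $\theta$ be within $f\le1/\Lambda$ of either $\mu_\ell(Z)$ or $\theta^*_\ell$. Then $G_\ell$ is holomorphic near each $(Z_i,\theta)$, and
$$\|G_\ell(Z_i,\theta)-H^\ell_i\|\le\lambda'_\ell\Delta+\Lambda f+\nu.$$

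*Proof.* By Lemma 3.3, queries and keys have squared Euclidean norm at most $2R$ within distance $1/\mathrm{poly}(\Gamma)$ of the cube. So Lemma 3.4 applies there.

Normalize the exact numerators and denominators by $1/n$. At the true states and moments, the exact and polynomial denominators are at least $e^{-R}/2$. All numerators and denominators are $n^{o(1)}$-Lipschitz nearby. Within some distance $n^{-o(1)}$, therefore, the denominators have modulus at least $e^{-R}/4$ and the ratios stay within $1/(2\Gamma)$ of $[-1,1]$.

Hence, for some $1\le\Lambda_0=n^{o(1)}$, the maps $\varphi_\ell$, $G_\ell$ and $\mathcal L_\ell$ are holomorphic, bounded by $\Lambda_0$ and $\Lambda_0$-Lipschitz within $1/\Lambda_0$ of their true arguments. Set $\Lambda=4L\Lambda_0^3$. This gives Part 1 and the holomorphy in Part 2.

The Jacobian of $\mathcal L_\ell$ at $H^{\ell-1}$ is real, and its absolute row sums are at most $\lambda_\ell$. On the boundary of the cube this holds by continuity. Thus its norm on complex vectors is also at most $\lambda_\ell$. Lemma 3.3 with $J=1$ gives
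$$\|\mathcal L_\ell(Z)-H^\ell\|\le\lambda_\ell\Delta+2\Lambda_0^3\Delta^2\le\Big(\lambda_\ell+\frac1{2L}\Big)\Delta.\tag{2}$$
By Lemma 3.4, $G_\ell(Z_i,\mu_\ell(Z))-\mathcal L_\ell(Z)_i$ is negligible. This proves Part 2 for $\theta$ near $\mu_\ell(Z)$.

For $\theta$ near $\theta^*_\ell$, apply (2) to the matrix $Z'$ obtained from $H^{\ell-1}$ by replacing only row $i$ with $Z_i$. We have $\|\mu_\ell(Z')-\theta^*_\ell\|\le\Lambda_0\Delta/n$. The extra error is at most $\Lambda_0^2\Delta/n\le\Delta/(2L)$. ∎

For $\theta=(\theta_1,\dots,\theta_L)$, define $z^0(x;\theta)=x$ and $z^\ell(x;\theta)=G_\ell(z^{\ell-1}(x;\theta),\theta_\ell)$. Let $Z^\ell(\theta)$ have rows $z^\ell(x_i;\theta)$. The function
$$M_\ell(\theta)=\frac1n\sum_i\varphi_\ell\big(z^{\ell-1}(x_i;\theta)\big)\tag{3}$$
depends only on $\theta_1,\dots,\theta_{\ell-1}$. Each summand involves one token.

Cut the layers into consecutive blocks, closing a block once its product of $\lambda'_\ell$ reaches $(e\kappa)^{1/(p-1)}$. Since $\prod_\ell\lambda'_\ell<e\kappa$, there are at most $p-1$ blocks. Let $K_\ell$ be the product of the $\lambda'_j$ from the start of the block through layer $\ell$. Then
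$$K_\ell\le K:=(e\kappa)^{1/(p-1)}\max_j\lambda'_j.$$
With $D=2wtL$, set
$$J=\Big\lceil\sqrt{\tfrac{\ln n}{\ln(D+1)}}\Big\rceil,\quad\beta=n^{-1/\sqrt J},\quad\rho=\frac1{3\Lambda^3K},\quad f_1=\frac{\beta\rho}{16\Lambda^3},\quad m=\Big\lceil\Big(\frac{\Lambda\log n}{f_1}\Big)^2\Big\rceil.$$
Then $(D+1)^J$ and $1/\beta$ are $n^{o(1)}$, while $\beta\to0$ and $\beta^J$ is negligible.

**Algorithm 2 (Sample and expand).** Computed moments and coefficients are rounded to $\lceil\log^2n\rceil$ fractional bits. The algorithm aborts if a quantity is undefined or exceeds the bounds proved below.

1. In pass 1, store an independent sample $I_\ell$ of $m$ uniform tokens for each layer.
2. Process the blocks in order, fixing the parameters of earlier blocks at their final values $\widetilde\theta$.
   - **Guess.** For each $\ell$ in the block, in order, let $\widehat\theta_\ell$ be the average of $\varphi_\ell(z^{\ell-1}(x;\widehat\theta))$ over $I_\ell$.
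   - **Expand.** Substitute $\theta_\ell=\widehat\theta_\ell+\frac12K_\ell\rho\,\zeta_\ell$ throughout the block. In one pass, add up the degree-$J$ Taylor polynomials at $\zeta=0$ of the summands in (3). Call the results $P_\ell(\zeta)$.
   - **Solve.** For each $\ell$ in the block, in order, set $\widetilde\theta_\ell=P_\ell(\widetilde\zeta_{<\ell})$. Let $\widetilde\zeta_\ell$ be the corresponding value of $\zeta_\ell$.
3. On token $x_i$, output $z^L(x_i;\widetilde\theta)$.

*Proof of Theorem 4.3.* Suppose the states entering a block have negligible error. Enlarge $\nu$ to bound it. We show that the states leaving the block also have negligible error. This suffices because there are $O(1)$ blocks.

**Proof of Stability.** Let $\nu\le f\le\rho$. Suppose that, up to layer $\ell$, each $\theta_j$ in the block is within $K_jf$ of $M_j(\theta)$ or of $\theta^*_j$. By Lemma 4.4, the normalized error $\|Z^j(\theta)-H^j\|/K_j$ grows by at most $\Lambda f+\nu$ per layer. By induction,
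$$\|Z^\ell(\theta)-H^\ell\|\le3\Lambda^2K_\ell f\le1/\Lambda,\tag{4}$$
and the last inequality keeps Lemma 4.4 applicable. Combining (4) at the preceding layer with Part 1 of the lemma gives
$$\|\theta_j-M_j(\theta)\|\le f\text{ for all }j\le\ell\text{ in the block}\ \Longrightarrow\ \|\theta_\ell-\theta_\ell^*\|\le4\Lambda^3K_\ell f.\tag{5}$$

**Proof of Failure Probability.** The sample $I_\ell$ is independent of the parameters of earlier layers. If those guesses succeeded, then by (4) the sampled terms are bounded by $\Lambda$. Hoeffding's inequality gives $\|\widehat\theta_\ell-M_\ell(\widehat\theta)\|\le f_1$, including rounding, except with negligible probability. Assume this for all $\ell$. No other step is random. By (5),
$$\|\widehat\theta_\ell-\theta^*_\ell\|\le\beta K_\ell\rho/4.\tag{6}$$

**Proof of Error Guarantees.** For complex $\zeta$ with $\|\zeta\|\le1$, (6) puts every $\theta_\ell$ within $K_\ell\rho$ of $\theta_\ell^*$. Apply (4) with $f=\rho$. All functions $z^\ell(x_i;\theta)$ and $\varphi_\ell(z^{\ell-1}(x_i;\theta))$ are then holomorphic in $\zeta$ and bounded by $\Lambda$ on the unit polydisc.

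By Lemma 3.3, their Taylor polynomials have error at most $2\Lambda\beta^{J+1}$ on $\|\zeta\|\le\beta$. So $P_\ell-M_\ell$ is negligible there, including rounding.

We show by induction that $\|\widetilde\zeta_\ell\|\le\beta$. If this holds before layer $\ell$, then $\widetilde\theta$ satisfies the hypothesis of (5) with a negligible $f$ that does not depend on $\ell$. Since $K\le\mathrm{poly}(n)$, the difference $\widetilde\theta_\ell-\theta^*_\ell$ is negligible. By (6), $\|\widetilde\zeta_\ell\|\le\beta/2+n^{-\omega(1)}\le\beta$.

Now (4), with this same $f$, shows that the states leaving the block have negligible error.

**Proof of Space Requirement.** The samples contain $Lm=K^2n^{o(1)}$ tokens. The polynomials have at most $D(D+1)^J=n^{o(1)}$ coefficients, each $O(\Lambda)$ by Cauchy's inequality. There is one sampling pass and one pass per block. ∎

Suppose the tokenwise maps are circuits of size $n^{o(1)}$ whose activations have computable derivatives. Then truncated power series arithmetic performs the Expand step in $n^{o(1)}$ arithmetic operations and derivative evaluations per token.

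### 4.3 A Sparse Recovery Result

**Corollary 4.5.** Let the family be analytic, with $d=O(\log n)$ and $\kappa=n^{o(1)}$. There is a two-pass algorithm using $\epsilon_1^{-1}k\,n^{o(1)}$ bits that outputs $T\in\mathbb R^{n\times w}$ such that, with probability $0.99$, for every $c\in[w]$:

- $T_{*,c}$ is $O(k)$-sparse;
- $\|T_{*,c}-Y_{*,c}\|_2\le(1+\epsilon_1)\min_{k\text{-sparse }y'}\|y'-Y_{*,c}\|_2+n^{-\omega(1)}$.

*Proof.* Run Algorithm 2 with $p=2$. In the second pass, also compute the rounded degree-$J$ Taylor polynomial $Q_i(\zeta)$ of the row $z^L(x_i;\theta)$, and accumulate $\sum_i\Phi_{*,i}Q_i(\zeta)$. Evaluating at $\widetilde\zeta$ gives $\Phi\widetilde Y$, where $\widetilde Y_i=Q_i(\widetilde\zeta)$. The preceding proof shows that $\widetilde Y-Y$ is negligible, and $\widetilde Y$ is independent of $\Phi$. Apply Lemma 3.6 to each column and use the triangle inequality. ∎

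For a single layer, [ALSY23] assumes that the value matrix has spectral norm at most $1/\sqrt n$, and pays $\epsilon_2^{-2}$ space for additive error $\epsilon_2$. Corollary 4.5 needs neither. Moreover, its first pass only samples. If $n^{o(1)}$ random tokens can be read in advance, one pass suffices.

## 5 Lower Bounds

### 5.1 Two Tools

Let $z_0\in[m]$ and $f_1,\dots,f_p:[m]\to[m]$ be independent and uniform, with $m=2^r$. Put $z_j=f_j(z_{j-1})$. Player $0$ holds $z_0$, and player $j$ holds $f_j$. In each of $p$ rounds, the players write on a blackboard in the order $p,p-1,\dots,0$. We include the standard argument [NW93, GM09] in the form we need.

**Lemma 5.1.** A deterministic protocol that writes $C$ bits guesses the first bit of $z_p$ with probability at most $\frac12+p\sqrt{(C+pr)/m}$.

*Proof.* For $1\le j\le p$, let $V_j$ consist of $z_0,\dots,z_{j-2}$ and the transcript through player $j$'s message in round $j$. Let $V_{p+1}$ consist of $z_0,\dots,z_{p-1}$ and the full transcript. Let $\delta_j$ be the expected total variation distance from uniform of $z_j$ given $V_{j+1}$. Player $0$ has not spoken in $V_1$, so $\delta_0=0$.

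Conditioning on $V_j$ constrains each input separately, so the inputs stay independent. The step from $V_j$ to $V_{j+1}$ reveals $z_{j-1}$ and messages of players other than $j$. It therefore leaves the conditional law of $f_j$ unchanged.

Let $\tau(z)\in[0,1]$ be the distance from uniform of $f_j(z)$ given $V_j$. Then
$$\delta_j=\mathbb E\,\tau(z_{j-1})\le\delta_{j-1}+\frac1m\sum_z\mathbb E\,\tau(z)\le\delta_{j-1}+\Big(\frac1m\sum_zI(f_j(z);V_j)\Big)^{1/2},$$
by the inequalities of Pinsker and Jensen. The entries of $f_j$ are independent, so the information sum is at most the entropy of $V_j$, which is at most $C+pr$. Summing over $j$ bounds $\delta_p$. ∎

**Lemma 5.2.** The map $g(y)=(3y-y^3)/2$ is an odd, increasing, $\frac32$-Lipschitz map of $[-1,1]$ to itself. Let $0<\gamma\le1$ and $0<\epsilon\le1/10$.

- **Part 1.** Some iterate with $(3/2)^T=O(\max\{1,\epsilon/\gamma\})$ has $g^T(\gamma)\ge2\epsilon$.
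- **Part 2.** Some iterate with $(3/2)^T\le\mathrm{polylog}(n)/\gamma$ makes $1-g^T(\gamma)$ negligible.

*Proof.* We have $g'(y)=\frac32(1-y^2)$ and $1-g(y)^2=(1-y^2)^2(1-y^2/4)$. For $\psi(y)=y/\sqrt{1-y^2}$ and $0<y<1$, it follows that
$$\frac{\psi(g(y))}{\psi(y)}=\frac{3-y^2}{\sqrt{(1-y^2)(4-y^2)}}\ge\frac32.$$
For Part 1, iterate until $\psi\ge4\epsilon$. For Part 2, iterate until $\psi\ge1$, so that $1-y^2\le1/2$. Each further step replaces $1-y^2$ by at most its square, so $\lceil2\log_2\log_2n\rceil$ more steps suffice. ∎

### 5.2 Deep Networks

**Theorem 5.3.** The lower bounds in Parts 1 and 2 of Theorem 4.1 hold, even if all scores are zero and only one coordinate of $Y_n$ is required. Part 1 needs only cubic polynomial maps $F_\ell$, and Part 2 only ReLU networks.

*Proof.* Assume $\sigma>0$. Let $m=2^r$ be the largest power of four that is at most $n^\sigma/(p+1)$. Identify $[m]$ with $\{\pm1\}^r$.

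**The stream.** The function $\chi(u,z)=\prod_i\max\{u_i,z_i\}$ satisfies
$$\sum_u\chi(u,z)\chi(u,z')=\prod_i(1+z_iz'_i)=m\cdot\mathbf 1[z=z'].$$
Let $\tau=\lceil\log n\rceil$ and
$$c_j(u)=\frac1{\tau\sqrt m}\sum_z\chi(u,z)f_j(z)\in\mathbb R^r.$$
By Hoeffding's inequality, all these vectors lie in $[-1,1]^r$ except with negligible probability. Otherwise their owner clips them, and we count the run as a failure.

A token has an address $u$, payloads $c^0,\dots,c^p$, a pointer $y$ and scratch space. Each field has $O(r)$ coordinates and is zero unless specified.

For each $u$, player $j\ge1$ inserts $N=\lfloor n/((p+1)m)\rfloor$ tokens with address $u$ and payload $c^j=c_j(u)$. Player $0$ supplies the remaining tokens, with address $(1,\dots,1)$ and $c^0=z_0$. The players' blocks appear in the order $p,\dots,0$. Averaging over the stream gives
$$\mathrm{avg}\big(c^0\big)=\gamma_0z_0,\qquad\mathrm{avg}\big(c^j\chi(u,z)\big)=\gamma f_j(z),\tag{7}$$
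where $\gamma_0\ge1/(p+1)$ and $\gamma=N\sqrt m/(n\tau)=\Theta(1/(\tau\sqrt m))$ are known numbers. A layer with zero scores computes such averages with Lipschitz constant $1$.

**Proof of Part 1.** The network sets $y=\mathrm{avg}(c^0)$. For $j=1,\dots,p$, it then does the following.

1. Iterate $g$ on each coordinate of $y$ until $y$ is negligibly far from $z_{j-1}$, using Lemma 5.2.
2. Compute $(1+u_i+y_i-u_iy_i)/2$ for each $i$. On signs this equals $\max\{u_i,y_i\}$. Multiply these numbers in a binary tree, and multiply the result by $c^j$.
3. Average the result into $y$. By (7), $y$ is now negligibly far from $\gamma z_j$.

Finally, it uses Part 1 of Lemma 5.2 to raise $\gamma$ to at least $2\epsilon$.

Every gate has degree at most three and preserves the cube. Step 2 has $\log_2r+O(1)$ layers of Lipschitz constant at most $2$. The first amplification costs $\mathrm{polylog}(n)$, and each of the next $p-1$ costs $\sqrt m\,\mathrm{polylog}(n)$. Hence
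$$\kappa\le\mathrm{polylog}(n)\cdot m^{(p-1)/2}\max\{1,\epsilon\sqrt m\}\le n^{a+o(1)},$$
by the definition of $\sigma$. Since $\kappa\le\mathrm{poly}(n)$, negligible errors remain negligible.

**Proof of Part 2.** A ReLU network can use a weak pointer directly. Suppose $y=sz_{j-1}$, where $s=\gamma_0\gamma^{j-1}$. Then $\max\{su_i,y_i\}=s\max\{u_i,(z_{j-1})_i\}$. The $2$-Lipschitz gate
$$(\alpha,\alpha')\mapsto\min\{1,|\alpha+\alpha'|-s\}$$
equals $\alpha\alpha'/s$ whenever $|\alpha|\le s$ and $\alpha'=\pm s$. A tree of these gates computes $s\,c^j\chi(u,z_{j-1})$, and averaging gives $y=s\gamma z_j$.

After $p$ lookups, double and clip $y$ until its coordinates have magnitude at least $2\epsilon$. Thus
$$\kappa\le\mathrm{polylog}(n)\max\{1,\epsilon m^{p/2}\}\le n^{a+o(1)}.$$

**Proof of Space Requirement.** In both networks, an $\epsilon$-approximation of the last token's $y_1$ reveals the first bit of $z_p$. The players simulate an $S$-bit algorithm by posting its state after each block, followed by the answer. This takes $C\le p(p+1)S+1$ bits. Fix the coins so that the success probability on random inputs is at least $0.98$. Lemma 5.1 gives $S=\Omega(m)=\Omega(n^\sigma)$. ∎

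### 5.3 Large Head Dimension

The next bound adds amplification to an encoding argument. For related single-head bounds, see [CFI+26].

**Theorem 5.4.** Let $\sigma=\min\{1,a+b\}>0$ and $\epsilon=n^{-b}/10$. Some analytic family with $\kappa\le n^{a+o(1)}$ requires a summary of $n^{\sigma-o(1)}$ bits, however many passes are allowed.

*Proof.* Let $r=\lceil\sqrt{\log n}\rceil$, $s=\lfloor n^{\sigma/r}/4\rfloor$, $m=s^r=n^{\sigma-o(1)}$ and $d=rs=n^{o(1)}$. A token holds a vector $x\in[-1,1]^d$ and a value. Use the analytic maps $\mathsf q=\mathsf k=2\sqrt r\,x/(r+\langle x,x\rangle)$, which have Euclidean norm at most $1$.

For $u\in[s]^r$ and $\tau\in\{\pm1\}^r$, let $x_{u,\tau}$ have entry $\tau_j$ at position $(j,u_j)$ for each $j$, and zeros elsewhere. Its query and key equal $x_{u,\tau}/\sqrt r$.

Given $f:[s]^r\to\{\pm1\}$, create a token $x_{u,\tau}$ with value $f(u)\prod_j\tau_j$ for each $(u,\tau)$. Also create a probe token $x_{u,\mathbf 1}$ with value $0$ for each $u$. Repeat each token $N=\lfloor n/((2^r+1)m)\rfloor\ge1$ times and pad with zero tokens.

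The attention numerator at probe $u$ is
$$N\sum_{u'}f(u')\prod_j2\sinh\big(\mathbf 1[u_j=u'_j]/r\big)=Nf(u)\big(2\sinh(1/r)\big)^r.$$
The denominator is at most $en$. So the output has sign $f(u)$ and magnitude at least $n^{-o(1)}/m$. Lemma 5.2 raises this magnitude to at least $2\epsilon$, with $\kappa\le n^{o(1)}\max\{1,\epsilon m\}\le n^{a+o(1)}$.

The probes do not depend on $f$. The summary therefore determines a uniformly random $f$ with probability $0.99$, and must have at least $m-1$ bits. ∎

### 5.4 Softmax Alone Forces a Second Pass

**Theorem 5.5.** Let $R\to\infty$ with $R=o(\log n)$, let $b>0$, and let $n$ be a power of two. There is a head with linear $\mathsf q,\mathsf k,\mathsf v$ and $d=O(\log n)$ for which estimating the mean self-attention output to within $\epsilon=n^{-b}$ in one pass requires $n^{\min\{1,2b\}-o(1)}$ bits.

*Proof.* Fix $0<\sigma<\min\{1,2b\}$. Choose $r\equiv1\pmod4$ with $2^r=\Theta(n^\sigma)$, and let $d=\log_2n$. A token has query, key and value fields. The maps $\mathsf q$ and $\mathsf k$ scale their fields by $\sqrt{R/d}$. We use only the first $r$ coordinates, and unspecified entries are zero.

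Let $f:\{\pm1\}^r\to\{\pm1\}$ be uniform. The first $n/2$ tokens have query fields $f(x)x$, with each $x$ equally often. Then come $n/4$ tokens with key field $y\in\{\pm1\}^r$ and value $1$, and $n/4$ with key field $-y$ and value $-1$. Since $\sinh s/(1+\cosh s)=\tanh(s/2)$, the mean output is
$$\tfrac12\,\mathbb E_x\,f(x)\,h(x_1y_1,\dots,x_ry_r),\qquad h(x)=\tanh\Big(\alpha\sum_ix_i\Big),\quad\alpha=\frac R{2d}.\tag{8}$$
Here $\alpha\to0$ and $1/\alpha=o(r)$.

Let $k=(r+1)/2$, so that $k$ is odd and $r-k$ is even. We use the classical identity
$$\tanh(\alpha s)=\int_0^\infty\sin(ts)\,\omega(t)\,dt,\qquad\omega(t)=\frac1{\alpha\sinh(\pi t/(2\alpha))}.$$
It shows that every Fourier coefficient of $h$ at level $k$ equals $\pm\int_0^\infty\sin^kt\,\cos^{r-k}t\;\omega(t)\,dt$.

The trigonometric factor is nonnegative on $[0,\pi]$ and changes sign under $t\mapsto t+\pi$. Also $\omega(t+\pi)\le\omega(t)/2$. So the integral is at least half of its part over $[0,\pi]$. The interval $[\pi/4,\pi/4+1/r]$ alone contributes $2^{-r/2-o(r)}$.

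Run $O(r)$ independent copies of an $S$-bit algorithm on the first half of the stream. Continuing them with every $y$ and taking medians estimates all values of (8), with probability $1-2^{-r}$. By Parseval's identity, this determines the level-$k$ part $f^{=k}$ to normalized $L_2$ error $\epsilon\,2^{r/2+o(r)}=n^{-\Omega(1)}$.

We have $\mathbb E\|f^{=k}\|_2^2=\binom rk2^{-r}\ge1/(r+1)$ and $\|f^{=k}\|_2\le1$. Thus $\|f^{=k}\|_2^2\ge1/(2r+2)$ with probability $\Omega(1/r)$. After fixing the coins, $O(rS)$ bits therefore specify a unit vector that has correlation $\Omega(r^{-1/2})$ with $f$, with probability $\Omega(1/r)$.

By Hoeffding's inequality, a fixed unit vector has such a correlation with probability $\exp(-\Omega(2^r/r))$. A union bound gives $S=\Omega(2^r/r^2)$. Since $\sigma$ was arbitrary, the theorem follows. ∎

## 6 Conclusion

We have determined the space exponent of streaming evaluation for deep unmasked transformers with scores $o(\log n)$, for every constant number of passes. Depth enters only through the sensitivity $\kappa$. For analytic networks with logarithmic head dimension and $\kappa=n^{o(1)}$, two passes give error $n^{-\omega(1)}$ in $n^{o(1)}$ space, and one pass cannot.

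The bounds are asymptotic, and their $n^{o(1)}$ factors are large at current head dimensions. The exact tradeoff for scores of order $\log n$ remains open.
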